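# Universality of double descent for convex learning with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an arbitrary convex loss, on an arbitrary dataset, over $m$ random projections of the inputs. The estimator behaves like a ridge estimator whose penalty is centered at a Gaussian vector, with two scalar parameters determined by degrees of freedom. We locate the interpolation threshold and obtain the test risk above it and, under a scalar stability condition, below it. The formulas are the same for all projections with i.i.d. sub-Gaussian entries, in any dimension up to $\exp(m^c)$, and for a structured projection that can be applied in nearly linear time. The main tool is a proof of Gordon's theorem, with its sharp constant, for these matrices: for every set $T$ of unit vectors, $\inf_{u\in T}\|S^\top u\|\ge\sqrt m-w(T)-o(\sqrt m)$, where $w$ is the Gaussian width.

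## 1 Introduction

As a model grows, its test error may decrease, rise near the point where the training data are fitted exactly, and decrease again [4]. Bach [3] proved this for least-squares regression on a growing number of random projections, and expressed the curve through degrees of freedom. His analysis uses the square loss, inputs that are linear images of i.i.d. variables, and a dimension $d$ proportional to the number $m$ of projections. Other losses and more general projections were left open.

For the square loss, resolvent methods now cover much more general spectra [7, 8, 9]. For other convex losses, sharp results mostly start from a Gaussian matrix and use Gordon's inequality [5, 13, 18, 23]. Non-Gaussian matrices have been treated in proportional dimension, under structural conditions on the objective [10, 14, 20, 25].

The difficulty already appears when locating the interpolation threshold, which amounts to deciding when a random subspace meets a convex set. For Gaussian projections, the answer is known with sharp constants [2, 13]; see [16] for an application to training in random subspaces. For sub-Gaussian projections, the dimension-free bounds lose a constant factor [17], and for fast projections they lose logarithmic factors [21]. Oymak and Tropp [22] proved universality of the sharp constant, allowing heavier tails than we do. However, their error grows polynomially with $d$, and their laws are stated for $m$ proportional to $d$.

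We obtain the sharp constant with only a logarithmic condition on $d$, for both sub-Gaussian and fast projections, and deduce the learning curve. The main results are Propositions 1 and 4.

- Section 2 gives the set-up. The data are not assumed to follow any model.
- Section 3 extends Gordon's inequalities to our projections. Informally, the image of the unit ball under $S$ acts like a ball of radius $\sqrt m$ around a Gaussian vector.
- Section 4 extends self-induced regularization to all convex losses.
- Section 5 treats minimum norm estimation on both sides of the interpolation threshold, with least-squares and classification as examples.

## 2 Convex learning with random projections

Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, let $\lambda\ge0$, and let $S\in\mathbb R^{d\times m}$ be random. We study $\hat\theta=S\hat\eta$, where $\hat\eta$ minimizes
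$$L(\eta)=F(S\eta)+\tfrac\lambda2\|\eta\|^2. \tag{1}$$
The main examples are an empirical risk $F(\theta)=\frac1n\sum_i\ell(y_i,x_i^\top\theta)$ and the indicator of a set of interpolators. The data are fixed, or independent of $S$ and conditioned upon. We assume the following.

**(A1)** $m$ tends to infinity, and $d,F,\lambda$ may depend on $m$. The number $\varepsilon=\varepsilon_m$ satisfies $\log^2(dm)\le1/\varepsilon\le m^{1/50}$.

**(A2)** $S$ follows one of two models.

- *Independent entries.* The entries are i.i.d., with mean zero, unit variance and sub-Gaussian norm at most a fixed $K$.
- *Fast projection.* $S=Q^\top MQ'$, with independent factors defined as follows. Let $D$ be the smallest power of two with $D\ge\varepsilon^{-40}(d+m)$. The matrices $Q\in\mathbb R^{D\times d}$ and $Q'\in\mathbb R^{D\times m}$ consist of distinct, uniformly chosen columns of the orthogonal Walsh–Hadamard matrix. With $\Lambda^2=\varepsilon^{36}D$, the matrix $M\in\mathbb R^{D\times D}$ has i.i.d. entries, equal to $\pm\Lambda$ with probability $1/(2\Lambda^2)$ each and to zero otherwise.

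Assumption (A1) allows $\log d$ to be as large as a small power of $m$. The first model in (A2) is that of [3]. In the second, with $\varepsilon=\log^{-2}(dm)$, a product with $S$ or $S^\top$ costs $(d+m)\,\mathrm{polylog}(dm)$ operations. Combining Hadamard and sparse matrices goes back to [1].

Throughout, $g\in\mathbb R^d$, $g'\in\mathbb R^m$ and the matrix $G$ are independent and standard Gaussian. For a bounded set $T$, we write $h_T(\theta)=\sup_{u\in T}u^\top\theta$ and $w(T)=\mathbb E h_T(g)$. A function $H$ is *$T$-Lipschitz* if $H(\theta)-H(\theta')\le h_T(\theta-\theta')$ for all $\theta,\theta'$. The constants $c,C>0$ may depend on $K$ and change from line to line, and $m$ is taken large enough.

## 3 Random matrix tools

### 3.1 Summary of existing results

We use Gaussian concentration and the Poincaré, Sudakov and Sudakov–Fernique inequalities without further comment. In particular, a 1-Lipschitz function of $g$ has variance at most one. We need three other results.

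**Gordon's inequality** [13, 23]. For vectors $u_a,\eta_b$ in the unit balls and real numbers $\psi_{ab}$,
$$\mathbb E\sup_a\inf_b\,[u_a^\top G\eta_b+\psi_{ab}]\le1+\mathbb E\sup_a\inf_b\,\big[\|\eta_b\|g^\top u_a+\|u_a\|g'^\top\eta_b+\psi_{ab}\big]. \tag{2}$$
The roles of $u$ and $\eta$ can be exchanged.

**Sub-Gaussian processes** [17], [24, Chapters 8–9]. Let $T$ lie in the unit ball, let $S$ have independent entries, and let $\xi\in\mathbb R^d$ have independent centered coordinates of sub-Gaussian norm at most one. With probability at least $1-2e^{-s^2}$ each,
$$\sup_{u\in T}\big|\|S^\top u\|-\sqrt m\|u\|\big|\le C(w(T)+1+s),\qquad \sup_{u\in T}|u^\top\xi|\le C(w(T)+1+s). \tag{3}$$

**Convex concentration** [15]. For the same $\xi$ and any convex 1-Lipschitz $f$,
$$\mathbb P\big(|f(\xi)-\mathbb Ef(\xi)|>s\big)\le2\exp\big(-cs^2/\log(2d)\big). \tag{4}$$

### 3.2 Gordon's inequalities with sharp constants

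We call a unit vector $\eta$ *admissible* if $\|\eta\|_\infty\le\varepsilon^{-4}/\sqrt m$. For the fast projection, all unit vectors are admissible. The next result is proved in Appendix A.

**Proposition 1.** *Assume (A1) and (A2), and let $T$ lie in the unit ball of $\mathbb R^d$. Each of the following holds with probability at least $1-m^{-2}$, and at least $1-e^{-c\varepsilon^2m}$ for independent entries.*

*(a) If $T$ consists of unit vectors, then*
$$\inf_{u\in T}\|S^\top u\|\ge\sqrt m-w(T)-C\varepsilon\sqrt m .$$

*(b) Suppose that $w(T)\le\sqrt m/\varepsilon$, and fix $\mathcal Z\subset\mathbb R^d$ with $\mathbb P(g\in\mathcal Z)\ge1/2$. For every admissible $\eta$, there is $z\in\mathcal Z$ with*
$$h_T(z-S\eta)\le(1+C\varepsilon)\sqrt m .$$

No convexity is required. Some restriction on $d$ is necessary. If the entries vanish with probability $0.9$ and $d=\lfloor e^{m/8}\rfloor$, then $S$ has a zero row with high probability, although the canonical basis has width at most $\sqrt m/2$.

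For the fast projection, (b) with $\mathcal Z=\{z:h_T(-z)\le w(T)+2\}$ also gives the sharp upper bound $\sup_T\|S^\top u\|\le\sqrt m+w(T)+C\varepsilon\sqrt m$. Together with (3), this shows that in both models, with the probabilities above,
$$\sup_{u\in T}\|S^\top u\|\le C(\sqrt m+w(T))\qquad\text{if }w(T)\le\sqrt m/\varepsilon. \tag{5}$$

### 3.3 Consequences for convex sets and functions

We write $\eta=\eta^\flat+\eta^\sharp$, where $\eta^\sharp$ keeps the coordinates of magnitude above $\varepsilon^{-3}/\sqrt m$. For the fast projection, we set $\eta^\sharp=0$. With $\omega=c/\sqrt{\log(dm)}$, so that $\omega^2\ge c\sqrt\varepsilon$, let
$$t=\|\eta^\flat\|,\qquad \tilde t=\big(\|\eta^\flat\|^2+\omega^2\|\eta^\sharp\|^2\big)^{1/2}.$$

**Proposition 2.** *Assume (A1) and (A2). There is a constant $C_1$ such that each of the following holds with probability tending to one.*

*(a) If $\mathcal C$ is closed and convex and $\mathbb E\,\mathrm{dist}(g,\mathcal C)\le(1-C_1\varepsilon)\sqrt m$, then $S\eta\in\mathcal C$ for some $\|\eta\|\le1$.*

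*(b) Let $H$ be convex and $T$-Lipschitz, with $T$ in the unit ball and $w(T)\le2\sqrt m$. For fixed $R$, with $C$ depending on $R$,*
$$H(S\eta)\ge\mathbb EH(\tilde tg)-t\sqrt m-C\varepsilon\sqrt m\qquad\text{for all }\|\eta\|\le R. \tag{6}$$

**Proof.** (a) Let $\psi(u)=\inf_{\theta\in\mathcal C}u^\top\theta$. For each nonnegative multiple $l$ of $\varepsilon\sqrt m$, let $T_l$ be the set of unit vectors with $\psi(u)\ge l$. For $u\in T_l$, we have $\mathrm{dist}(g,\mathcal C)\ge l-u^\top g$. Thus a nonempty $T_l$ satisfies $0\le w(T_l)\le\mathbb E\,\mathrm{dist}(g,\mathcal C)-l$, and there are at most $1+1/\varepsilon$ such sets.

By Proposition 1(a), $\|S^\top u\|\ge l+\varepsilon\sqrt m$ on each of them, if $C_1$ is large. Hence $\|S^\top u\|>\psi(u)$ for all unit $u$. No hyperplane separates $\mathcal C$ from the image of the unit ball, so the two sets meet.

(b) By (5), $\eta\mapsto H(S\eta)$ is $C\sqrt m$-Lipschitz, and so is $s\mapsto\mathbb EH(sg)$. We may therefore round $t$ down to a multiple of $\varepsilon$, and move $\eta^\sharp$ to an $\varepsilon$-net of the vectors supported on its support $J$. Since $|J|\le R^2\varepsilon^6m$, there are at most $\exp(C\varepsilon^5m)$ choices of $(J,\eta^\sharp,t)$. For the fast projection there are at most $C/\varepsilon$.

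Fix one choice, and condition on the columns in $J$. Let $\xi=S\eta^\sharp$ and $f(\xi)=\mathbb E_gH(\xi+tg)$. If $t>0$, the direction $\eta^\flat/t$ is admissible and vanishes on $J$. Apply Proposition 1(b) to $S$ with the columns in $J$ resampled, and to $\mathcal Z=\{z:H(\xi+tz)\ge f(\xi)-2R\}$. For all such directions, this gives
$$H(S\eta)\ge f(\xi)-t\sqrt m-C\varepsilon\sqrt m .$$
This is trivial for $t=0$, and it concludes the proof when $\eta^\sharp=0$.

Otherwise, (4) gives $f(\xi)\ge\mathbb Ef(\xi)-\varepsilon\sqrt m$, except with probability $2e^{-c\varepsilon^3m}$. The $\xi_i$ are independent and centered, with $\mathbb E|\xi_i|\ge2c\|\eta^\sharp\|$. Conditioning on signs shows that $\xi_i$ dominates $c\|\eta^\sharp\|$ times a Rademacher variable in the convex order. A Rademacher variable in turn dominates any centered variable in $[-1,1]$. Take for this variable a standard Gaussian clipped at $2\sqrt{\log(dm)}$ and rescaled. Removing the clipping costs $O(1)$, so $\mathbb Ef(\xi)\ge\mathbb EH(\tilde tg)-C$. A union bound over the choices concludes. ∎

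## 4 Self-induced regularization for convex losses

### 4.1 Self-consistency equations

For $\kappa,\tau>0$, consider the ridge estimator centered at $\tau g$:
$$\bar\theta=\arg\min_\theta\ F(\theta)+\tfrac\kappa2\|\theta-\tau g\|^2,\qquad v=g-\bar\theta/\tau,\qquad \mathrm{df}_1=\mathbb E[g^\top v]. \tag{7}$$
The map $g\mapsto v$ is 1-Lipschitz and is the gradient of a convex function, so $\mathrm{df}_1\ge0$. For smooth $F$, Stein's formula gives $\mathrm{df}_1=\mathbb E\,\mathrm{tr}[\nabla^2F(\bar\theta)(\nabla^2F(\bar\theta)+\kappa I)^{-1}]$, the usual degrees of freedom. We choose $(\kappa,\tau)$ such that
$$\mathbb E\|v\|^2=m,\qquad \kappa\,(m-\mathrm{df}_1)=\lambda, \tag{8}$$
and set $V=\mathbb EF(\bar\theta)+\lambda\tau^2/2$. For quadratic $F$, the second equation is the one used in [3], up to the scaling of $\lambda$. For Gaussian $S$, (8) is the system suggested by the method of [23].

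For a nonempty closed convex set $\mathcal C$, define
$$m_*(\mathcal C)=\inf_{s>0}\mathbb E\,\mathrm{dist}^2(g,s\mathcal C).$$
For $F$ bounded below, let $m_*(F)=m_*(\arg\min F)$. If $F$ has no minimizer, we use instead its recession cone, the set of directions along which it does not increase.

**Proposition 3.** *(a) Let $F$ be finite, bounded below, and differentiable at $0$ with $\nabla F(0)\ne0$. Then (8) has a solution for every real $m>0$ if $\lambda>0$, and for every $0<m<m_*(F)$ if $\lambda=0$.*

*(b) For any $F$, solutions $(\kappa,\tau)$ at $m$ and $(\kappa',\tau')$ at $m'$ satisfy*
$$V-V'\ge\kappa'\tau'\tau\sqrt{m'}\,(\sqrt{m'}-\sqrt m). \tag{9}$$
*In particular, $\kappa\sqrt m$ is nonincreasing in $m$.*

**Proof.** (a) We use a problem in $L^2$, as in [5]. Minimize $\mathbb EF(\theta)+\lambda\tau^2/2$ over $\tau\ge0$ and functions $\theta$ of $g$, subject to $\|\theta-\tau g\|_{L^2}\le\tau\sqrt m$. This problem is convex and weakly lower semicontinuous, so it has a minimizer unless $\tau\to\infty$ along a minimizing sequence.

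That can only happen if $\lambda=0$. In that case, a weak limit $\vartheta$ of $\theta/\tau$ satisfies $\mathbb E\|\vartheta-g\|^2\le m$ and, by convexity, $\mathbb EF(s\vartheta)\le F(0)$ for all $s>0$. By Fatou's lemma, $\vartheta$ lies almost surely in the recession cone, which contradicts $m<m_*(F)$.

Let $\tilde g$ be a bounded centered approximation of $g$. For small $c$, the point $\theta=\tau(\tilde g-c\nabla F(0))$ is strictly feasible, and for small $\tau$ its value is below $F(0)$. Hence the optimal $\tau$ is positive and a Lagrange multiplier $r\ge0$ exists. If $r=0$, then $\lambda=0$ and $\theta\in\arg\min F$ almost surely, again a contradiction. So $r>0$ and the constraint is active. With $\kappa=r/(\tau\sqrt m)$, optimality in $\theta$ gives (7), and optimality in $\tau$ gives the second equation in (8).

(b) Since $\kappa'\tau'v'\in\partial F(\bar\theta')$,
$$F(\bar\theta)\ge F(\bar\theta')+\kappa'\tau'v'^\top\big[\tau(g-v)-\tau'(g-v')\big].$$
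Take expectations, and use (8) and $\mathbb E[v'^\top v]\le\sqrt{mm'}$. This gives (9), with an extra term $\lambda(\tau-\tau')^2/2$ on the right. Adding (9) to its symmetric version gives the monotonicity. ∎

### 4.2 Asymptotic equivalents

We require that $\kappa$ be insensitive to a negligible change in $m$.

**(A3)** For all real $m'$ with $|m'-m|\le5\sqrt\varepsilon\,m$, (8) has a solution $(\kappa',\tau')$. Uniformly over this window, either (i) $\kappa'/\kappa\to1$, or (ii) $\kappa'=O(\lambda/m)$.

Section 5 shows that (ii) is automatic above the interpolation threshold. By monotonicity, (i) rarely fails. Indeed, fix $F,\lambda,\varepsilon$, and suppose that $\kappa$ varies by a factor at most $\exp(\varepsilon^{-1/4})$ over $[m_0/2,3m_0]$. The drop of $\log(\kappa\sqrt m)$ across the window then averages $O(\varepsilon^{1/4})$ over $m\in[m_0,2m_0]$. So (i) holds for all but a vanishing fraction of these $m$.

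**Proposition 4.** *Assume (A1), (A2) and (A3). With probability tending to one, (1) has a minimizer. For any deterministic matrices $B$ and 1-Lipschitz functions $\varphi$, we have, in probability and uniformly over minimizers,*
$$\|\hat\eta\|/\tau\to1,\qquad F(\hat\theta)=\mathbb EF(\bar\theta)+o(\kappa\tau^2m),$$
$$\varphi(B\hat\theta)=\mathbb E\varphi(B\bar\theta)+o\big(\tau\sqrt m\,\|B\|_{\rm op}+\tau\|B\|_F\big).$$

**Proof.** After rescaling $\theta$ and $L$, we may assume that $\kappa=\tau=1$, so that $\lambda\le m$. Constants may depend on the bound in (A3). All events concerning $S$ below have probability tending to one.

*Comparable parameters.* In the window, $\kappa'\asymp1$. In case (ii), this follows from $\kappa'\ge\lambda/m'$, and moreover $\lambda\ge cm$. By (9), any two solutions in the window with $m'<m''$ satisfy
$$V'-V''\asymp\tau'\tau''\sqrt m\,(\sqrt{m''}-\sqrt{m'}).$$
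Let $\tau_\pm$ and $V_\pm$ correspond to $(1\pm2\sqrt\varepsilon)^2m$, and suppose that $|\sqrt{m'}-\sqrt m|\le\sqrt{\varepsilon m}$. Writing $V_--V_+=(V_--V')+(V'-V_+)$ gives $\tau'\asymp\tau_-\tau_+/(\tau_-+\tau_+)$. Hence $\tau'\asymp1$ for all such $m'$. Fix a constant $R\ge2$ above these values. By the Poincaré inequality, applied to the minimum in (7) and to $\|v'\|^2$, the variance of $F(\bar\theta')$ is at most $Cm$.

*Upper bound on the minimum.* Take $\sqrt{m'}=(1-2C_1\varepsilon)\sqrt m$ and $\mathcal C=\{\theta:F(\tau'\theta)\le\mathbb EF(\bar\theta')+\varepsilon m\}$. With probability at least $1/2$, $\mathrm{dist}(g,\mathcal C)\le\|v'\|\le\sqrt{m'}+2$, so its mean is at most $\sqrt{m'}+4$. Proposition 2(a) gives $\eta_0$ with $\|\eta_0\|\le\tau'$ and $L(\eta_0)\le V'+\varepsilon m$. By (9), for a constant $C_2$, the convex set
$$\mathcal E=\{\eta:L(\eta)\le V+C_2\varepsilon m\}$$
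therefore meets the ball of radius $R$.

*A minorant of small width.* Now let $\sqrt{m'}\in\{\sqrt m,(1\pm\sqrt\varepsilon)\sqrt m\}$, and set
$$r=\kappa'\tau'(\sqrt{m'}+\varepsilon\sqrt m),\qquad p=\tau'(\kappa'm'-\lambda)\in[0,Cm],\qquad q_0=\mathbb EF(\bar\theta')+\lambda\tau'^2 .$$
With $F^*$ the Fenchel conjugate, let $F_r(\theta)=\sup_{\|u\|\le r}[u^\top\theta-F^*(u)]$. The subgradient $u'=\kappa'\tau'v'$ has norm at most $r$, except with probability $e^{-\varepsilon^2m/2}$. When it does,
$$F_r(sg)\ge F(\bar\theta')+u'^\top(sg-\bar\theta').$$
By (8), the right side has mean $q_0+ps$. For $s\le R$, both sides have standard deviation at most $C(m+d)$. The exceptional event is thus negligible, and $\mathbb EF_r(sg)\ge q_0+ps-1$.

Apply Gaussian concentration on a grid of $[0,R]$ with mesh $\varepsilon$. Between grid points, use that $F_r(sg)-su_0^\top g$ is nondecreasing in $s$, for a fixed $u_0\in\partial F_r(0)$. With $q=q_0-C\varepsilon m$, we get $\min_{s\in[0,R]}[F_r(sz)-ps]\ge q$ for all $z$ in a set of Gaussian measure at least $0.99$. By the minimax theorem, each such $z$ has a vector $u_z$ with
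$$\|u_z\|\le r,\qquad s\,u_z^\top z-F^*(u_z)\ge q+ps\quad\text{for all }s\in[0,R]. \tag{10}$$

Taking $s=0$ shows that $u_z$ belongs to $T=\{u:\|u\|\le r,\ F^*(u)\le-q\}$. For $u\in T$, Fenchel's inequality gives $\tau'u^\top g\le F(\bar\theta')-q+r\tau'\|v'\|$, and so $w(T/r)\le2\sqrt m$. The function $H(\theta)=\sup_{u\in T}[u^\top\theta-F^*(u)]$ is a convex $T$-Lipschitz minorant of $F$. By (10) and concentration, $\mathbb EH(sg)\ge q+ps-C\sqrt m$ on $[0,R]$.

*Norm of the minimizers.* Apply (6) to $H/r$ and add the penalty. For $\|\eta\|\le R$,
$$L(\eta)\ge V'+\kappa'\tau'\sqrt{m'}(\sqrt{m'}-\sqrt m)\,t+\tfrac\lambda2(t-\tau')^2+p(\tilde t-t)+\tfrac\lambda2\|\eta^\sharp\|^2-C\varepsilon m. \tag{11}$$
Suppose also that $\eta\in\mathcal E$. For $m'=m$, we have $p+\lambda=m$. Since $\tilde t-t\ge\omega^2\|\eta^\sharp\|^2/(2R)$, (11) gives $\|\eta^\sharp\|^2\le C\sqrt\varepsilon$. It also gives $\lambda(t-1)^2\le C\varepsilon m$, so $t\to1$ in case (ii).

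In case (i), (9) gives $V'\ge V-\tau'\sqrt m(\sqrt{m'}-\sqrt m)$. The other two values of $m'$ in (11) then yield $\pm(\kappa'\sqrt{m'/m}\;t-1)\le C\sqrt\varepsilon$, and again $t\to1$.

The convex set $\mathcal E$ thus avoids the sphere of radius $R$, so it lies inside the ball. Minimizers therefore exist, and they satisfy $\|\hat\eta\|\to1$ and $L(\hat\eta)=V+O(\varepsilon m)$. This proves the first two claims.

*Predictions.* Take $m'=m$, and rescale $B$ so that $\|B\|_{\rm op}\le1$ and $\|B\|_F\le\sqrt m$. Write $\bar\theta(z)$ and $v(z)$ for the values at $g=z$. Let $\mathcal Z$ be the set where (10) holds and
$$F(\bar\theta(z))\le\mathbb EF(\bar\theta)+\varepsilon m,\qquad\|v(z)\|\le(1+\varepsilon)\sqrt m,\qquad|\varphi(B\bar\theta(z))-\mathbb E\varphi(B\bar\theta)|\le10 .$$
Its Gaussian measure exceeds $1/2$. For $z\in\mathcal Z$, (10) at $s=1$ reads
$$u_z^\top z-F^*(u_z)\ge\mathbb EF(\bar\theta)+m-C\varepsilon m. \tag{12}$$
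Fenchel's inequality at $\bar\theta(z)=z-v(z)$ then gives $u_z^\top v(z)\ge m-C\varepsilon m$. Hence $\|u_z\|=(1+O(\varepsilon))\sqrt m$ and $\|u_z-v(z)\|^2\le C\varepsilon m$.

Fix $\gamma\in(0,1/4)$, and consider all vectors $a=u_z/\sqrt m+\gamma B^\top b$ with $z\in\mathcal Z$ and $\|b\|\le1$. Their directions form a set of width at most $C\sqrt m$. The unit vector $\bar\eta=\hat\eta^\flat/\|\hat\eta^\flat\|$ is admissible, and $\|\hat\eta-\bar\eta\|\to0$. By Proposition 1(b), there is $z\in\mathcal Z$ such that $e=z-S\bar\eta$ satisfies
$$a^\top e\le(1+C\varepsilon)\sqrt m\,\|a\|\quad\text{for all these }a. \tag{13}$$

By (5), $u_z^\top S(\hat\eta-\bar\eta)=o(m)$ and $\|BS(\hat\eta-\bar\eta)\|=o(\sqrt m)$. Thus
$$\mathbb EF(\bar\theta)+o(m)=F(\hat\theta)\ge u_z^\top(z-e)-F^*(u_z)-o(m),$$
and (12) implies $u_z^\top e\ge m-o(m)$. Insert this in (13), with $\|a\|\le(1+\|a\|^2)/2$. We obtain $b^\top B(e-u_z)\le(\gamma/2+o(1))\sqrt m$ for all $\|b\|\le1$. Consequently,
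$$\|B\hat\theta-B\bar\theta(z)\|\le(\gamma/2+o(1))\sqrt m .$$
Since $z\in\mathcal Z$ and $\gamma$ is arbitrary, the last claim follows. ∎

Three remarks help to read the result.

- Random projections have two effects. They raise the regularization from $\lambda/m$ to $\kappa$, and they move its center from $0$ to $\tau g$. The law of $S$ plays no further role.
- Let $\Sigma$ be the second moment matrix of the test inputs, and take $B=\Sigma^{1/2}$. This covers the test risk of any Lipschitz loss, and the square root of the excess risk for the square loss. The error is $o(1)$ when $\tau^2m$, $\|\Sigma\|_{\rm op}$ and $\mathrm{tr}(\Sigma)/m$ are bounded, as in the scaling of [3].
- Neither smoothness nor strong convexity of $F$ is used in the proof, and the data may be aligned with the coordinate axes.

## 5 Minimum norm estimation and double descent

Let $\mathcal C$ be a nonempty closed convex set of interpolators, with $0\notin\mathcal C$, and write $m_*=m_*(\mathcal C)$.

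### 5.1 Interpolation threshold

**Proposition 5.** *Assume (A1) and (A2). With probability tending to one, the range of $S$ meets $\mathcal C$ if $m_*\le(1-5\sqrt\varepsilon)m$, and misses $\mathcal C$ if $m_*\ge(1+5\sqrt\varepsilon)m$.*

**Proof.** The first claim is Proposition 2(a), applied to a suitable $s\mathcal C$.

For the second, let $\mathcal K$ be the closed cone generated by $\mathcal C$. We first show that $\mathbb E\,\mathrm{dist}(g,\mathcal K)\ge\sqrt{m_*}-C$. The function $\hat f(s)=\mathrm{dist}(g,s\mathcal C)$, extended by continuity to $s=0$, is convex and has variance at most one. Its mean $f$ tends to infinity and has minimum $f_*\ge\sqrt{m_*}-1$.

Consider the interval $\{f\le f_*+10\}$. With probability at least $3/4$, we have $|\hat f-f|\le4$ at its endpoints, at its midpoint and at a minimizer of $f$. By convexity, $\hat f$ then attains its minimum in the interval. Reflection through the midpoint shows that this minimum is at least $2(f_*-4)-(f_*+14)$. Since $\mathrm{dist}(g,\mathcal K)=\min\hat f$, the bound follows.

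The intersection of the polar of $\mathcal K$ with the unit ball therefore has width at least $(1+\sqrt\varepsilon)\sqrt m$. Shrink it to a set $T$ with exactly this width. By (6) with $H=h_T$, every unit $\eta$ satisfies
$$h_T(S\eta)\ge(\omega\sqrt\varepsilon-C\varepsilon)\sqrt m>0,$$
whereas $h_T\le0$ on $\mathcal K$. ∎

### 5.2 Under-parameterized regime

Take $\lambda=0$, a loss as in Proposition 3(a), and $m\le(1-c)m_*(F)$. Then (8) has a solution and becomes
$$\mathrm{df}_1=m,\qquad\mathbb E\|v\|^2=m .$$
Under (A3)(i), Proposition 4 shows that unregularized learning on $m$ projections is equivalent to a randomly centered ridge estimator with $m$ degrees of freedom.

### 5.3 Over-parameterized regime

**Proposition 6.** *Assume (A1), (A2) and $m\ge(1+c)m_*$ for a fixed $c>0$. Let $\hat\eta$ have minimum norm subject to $S\eta\in\mathcal C$. Then the conclusions of Proposition 4 hold, where $\bar\theta$ is the projection of $\tau g$ onto $\mathcal C$, and $1/\tau$ is the largest solution $s$ of $\mathbb E\,\mathrm{dist}^2(g,s\mathcal C)=m$.*

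**Proof.** Let $F$ be the indicator of $\mathcal C$, and let $\lambda=1$. The function $\Delta(s)=(\mathbb E\,\mathrm{dist}^2(g,s\mathcal C))^{1/2}$ is convex and tends to infinity. Differentiation gives $s\Delta(s)\Delta'(s)=\Delta(s)^2-\mathrm{df}_1$. At the largest solution of $\Delta(s)=\sqrt{m'}$, convexity gives $s\Delta'(s)\ge\sqrt{m'}-\sqrt{m_*}$. So $\kappa'=1/(m'-\mathrm{df}_1)=O(1/m)$ solves (8), and (A3)(ii) holds. ∎

The noise level $\tau$ decreases with $m$ in this regime, which is the mechanism of the second descent. Two examples illustrate this.

- *Least-squares.* Let $F(\theta)=\|y-X\theta\|^2/(2n)$ and $\widehat\Sigma=X^\top X/n$. Let $\theta_\kappa$ be the ridge estimator, and $\widehat{\mathrm{df}}_2(\kappa)=\mathrm{tr}[\widehat\Sigma^2(\widehat\Sigma+\kappa I)^{-2}]$. Then $\bar\theta=\theta_\kappa+\tau\kappa(\widehat\Sigma+\kappa I)^{-1}g$, and for any target $\theta_*$,
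$$\mathbb E\|\bar\theta-\theta_*\|_\Sigma^2=\|\theta_\kappa-\theta_*\|_\Sigma^2+\frac{\|\theta_\kappa\|^2\,\kappa^2\,\mathrm{tr}[\Sigma(\widehat\Sigma+\kappa I)^{-2}]}{m-\widehat{\mathrm{df}}_2(\kappa)} .$$
Here $m_*=\mathrm{rank}(X)$, and Proposition 6 gives the limit $\kappa\to0$ of this formula. This recovers the expansion with respect to $S$ in [3, Section 6], for any dataset.

- *Classification.* For separable data, take $\mathcal C=\{\theta:y_ix_i^\top\theta\ge1\text{ for all }i\}$. Then $m_*$ is the statistical dimension [2] of the cone generated by the $y_ix_i$. Section 5.2 describes logistic regression below $m_*$, and Proposition 6 describes the maximum margin classifier above it. As $m$ decreases to $m_*$, $\tau$ diverges, and $\bar\theta/\tau$ becomes the projection of pure noise onto the cone of separators. As $m\to\infty$, $\bar\theta$ tends to the maximum margin classifier on the original inputs.

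## 6 Conclusion

The degrees of freedom description of random projections holds for convex losses and arbitrary data, and it is the same for sub-Gaussian and fast projections.

Several limitations remain. Our exponents are not optimized, so the fast projection is an asymptotic construction. The error in Proposition 4 is additive, and need not give relative accuracy when the risk vanishes. We do not describe the risk at the threshold itself, and we do not cover the plain subsampled Hadamard transform.

## Appendix A. Proof of Proposition 1

We replace the entries of $S$ by Gaussian ones inside a smoothed min-max, as in [6, 22]. The separate treatment of large coordinates also comes from [22]. The new step is (14) below, which bounds a sum of $d$ higher derivatives by the Gaussian width of the set of gradients. This width was used as a measure of complexity, for another purpose, in [11].

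### A.1 A dimension-free exchange of entries

**Lemma 7.** *Let $Z$ be a matrix with at most $e^{C/\varepsilon}$ rows and i.i.d. centered entries of unit variance. Assume that the entries are either bounded by $\Lambda$, or $K$-sub-Gaussian, in which case set $\Lambda=1$. Consider*
$$\Phi(Z)=\max_{a\in\mathcal A}\min_{b\in\mathcal B}H_{ab}(Z\eta_{ab}),$$
*where $\log|\mathcal A|,\log|\mathcal B|\le\varepsilon^{-3}m$, $\|\eta_{ab}\|\le1$ and $\|\eta_{ab}\|_\infty\le\alpha$. Let the $H_{ab}$ be $T$-Lipschitz, where $w(T)\le W=\varepsilon^{-3}\sqrt m$, and $\|u\|\le1$, $\|u\|_\infty\le\delta$ on $T$. If $\Lambda\alpha(1+\delta\sqrt m)\le\varepsilon^{14}$, then*
$$\mathbb P\big(\Phi(Z)>\mathbb E\Phi(G)+C\varepsilon\sqrt m\big)\le e^{-\varepsilon^2m}.$$

**Proof.** Set $\sigma=\varepsilon^5$, $\beta=\varepsilon^{-4}\sqrt m$ and $\mu=\varepsilon\sqrt m$. If $\chi$ has independent centered coordinates in $[-1,1]$, comparison with Rademacher variables gives $\mathbb Eh_T(\chi)\le CW$.

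*Smoothing.* Let $\zeta$ have i.i.d. coordinates with the logistic density $\rho$. This density satisfies $|\rho'|,|\rho''|\le\rho$ and $\rho(x-y)\le e^{|y|}\rho(x)$. For $T$-Lipschitz $H$, let $\tilde H(\theta)=\mathbb EH(\theta+\sigma\zeta)$. Conditioning on the $|\zeta_i|$ gives
$$|\tilde H-H|\le C\sigma W\,\mathbb E\|\zeta\|_\infty\le C\varepsilon\sqrt m .$$
For $l=1,2,3$,
$$\partial_i^l\tilde H(\theta+ye_i)=(-\sigma)^{1-l}\,\mathbb E\Big[\partial_iH(\theta+\sigma\zeta)\,\frac{\rho^{(l-1)}(\zeta_i-y/\sigma)}{\rho(\zeta_i)}\Big].$$
Define $N_{l,i}(\theta)=\sup_ye^{-|y|/\sigma}|\partial_i^l\tilde H(\theta+ye_i)|$. We claim that
$$\sum_iN_{1,i}^2\le1,\qquad\sum_iN_{2,i}\le CW/\sigma,\qquad\sum_iN_{3,i}\le CW/\sigma^2. \tag{14}$$
The first bound follows from $N_{1,i}\le\mathbb E|\partial_iH|$ and $\|\nabla H\|\le1$. For the others, choose any shifts $y_i$ and any signs. The corresponding signed sum equals $\sigma^{1-l}\mathbb E[\nabla H^\top\chi]$, with
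$$\chi_i=\pm e^{-|y_i|/\sigma}\rho^{(l-1)}(\zeta_i-y_i/\sigma)/\rho(\zeta_i).$$
These variables are independent, centered and in $[-1,1]$, and $\nabla H^\top\chi\le h_T(\chi)$. This proves (14).

*Soft min-max.* Let $f_{ab}=\tilde H_{ab}(Z\eta_{ab})$, and define
$$f_a=-\beta^{-1}\log\sum_be^{-\beta f_{ab}},\qquad\tilde\Phi=\beta^{-1}\log\sum_ae^{\beta f_a},\qquad\Psi=e^{\mu\tilde\Phi}.$$
Then $|\tilde\Phi-\Phi|\le C\varepsilon\sqrt m$. Let $\langle\cdot\rangle$ be the average over $(a,b)$ with weights $e^{\beta(f_a-\tilde\Phi)}e^{\beta(f_a-f_{ab})}$. Primes now denote derivatives in one entry $Z_{ij}$. Since $|f_{ab}'|\le\alpha\delta$ and $\mu\le\beta$, the chain rule gives
$$|\Psi'''|\le C\mu\Psi\,\big\langle|f_{ab}'''|+\beta\alpha\delta|f_{ab}''|+\beta^2\alpha\delta|f_{ab}'|^2\big\rangle .$$

Adding $y$ to this entry multiplies $\Psi$ by at most $e^{\beta\alpha\delta|y|}$, and each weight by at most $e^{4\beta\alpha\delta|y|}$. It changes only coordinate $i$ of $Z\eta_{ab}$, by at most $\alpha|y|$. With $\gamma=5\beta\alpha\delta+2\alpha/\sigma\le1/\Lambda$, the third derivative at the shifted matrix is therefore at most $e^{\gamma|y|}\mu\Psi(Z)c_{ij}(Z)$, where
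$$c_{ij}=C\alpha\big\langle(\eta_{ab})_j^2\,(N_{3,i}+\beta\delta N_{2,i}+\beta^2\delta N_{1,i}^2)\big\rangle .$$
By (14), for every $Z$,
$$\sum_{ij}c_{ij}\le C\alpha\big(W/\sigma^2+\beta\delta W/\sigma+\beta^2\delta\big)\le C\varepsilon\sqrt m/\Lambda .$$

*Interpolation.* Let each entry of $Z^s$ come independently from $Z$ with probability $s$, and from $G$ otherwise. Then $\frac{d}{ds}\mathbb E\Psi(Z^s)$ is the sum over $(i,j)$ of the expected effect of exchanging that entry. Expand around the value zero of the entry. The terms of order at most two cancel.

Both laws satisfy $\mathbb E[|\xi|^3e^{\gamma|\xi|}]\le C\Lambda$. The remainder is thus at most $C\Lambda\,\mathbb E\Gamma_{ij}$, where $\Gamma_{ij}$ is the supremum of $e^{-\gamma|y|}|\Psi'''|$ over the value $y$ of the entry. The variable $\Gamma_{ij}$ is independent of the event $|Z^s_{ij}|\le2$, which has probability at least $3/4$. On that event, $\Gamma_{ij}\le C\mu\Psi c_{ij}$. Summing over entries gives
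$$\Big|\frac d{ds}\log\mathbb E\Psi(Z^s)\Big|\le C\mu\varepsilon\sqrt m .$$
Finally, $\Phi$ is 1-Lipschitz, so $\log\mathbb Ee^{\mu\Phi(G)}\le\mu\mathbb E\Phi(G)+\mu^2/2$. Markov's inequality concludes. ∎

### A.2 Independent entries

Take $\alpha=\varepsilon^{-4}/\sqrt m$ and $\delta=\varepsilon^{19}$, which satisfy the condition of Lemma 7, and let $k=5\varepsilon^{-40}$. We will take union bounds over $\exp(C\varepsilon^{-41})$ events. This is harmless because $\varepsilon^{-41}=o(\varepsilon^2m)$. Write $S_I$ for the rows indexed by $I$. By (3), we may assume that $\|S\|_{\rm op}\le C\sqrt{d+m}$, and that $\|S_I\|_{\rm op}\le(1+\varepsilon)\sqrt m$ whenever $|I|\le k$.

**Proof of (a).** We may assume $w(T)\le\sqrt m$. Classify $u\in T$ by the set $I=\{i:|u_i|>\delta\}$, and by the point $u_0$ closest to $u_I$ in an $\varepsilon$-net of the unit ball of $\mathbb R^I$. Fix a class, and let $T'$ be its set of vectors $u_{I^c}$. Then $w(T')\le w(T)$.

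The vector $S_I^\top u_0$ has i.i.d. sub-Gaussian coordinates $Y_j$, with $\mathbb E\exp(cY_j^21_{|Y_j|>1/\varepsilon})\le1+\varepsilon^3$. Let $f$ be obtained by zeroing those of magnitude above $1/\varepsilon$. By Markov's inequality and (3), except with probability $e^{-c\varepsilon^2m}$,
$$\|f-S_I^\top u_0\|\le\varepsilon\sqrt m,\qquad\big|\|f\|-\sqrt m\|u_0\|\big|\le2\varepsilon\sqrt m .$$
Condition on such an $S_I$.

By Sudakov's inequality, $T'$ splits into at most $\exp(Cm/\varepsilon^2)$ cells $T_a$ of diameter at most $\varepsilon$. Let $U=\{\eta:\|\eta\|\le1,\ \|\eta\|_\infty\le\alpha\}$, and let $U_0$ be a $1/(dm)$-net of $U$. Throughout the class,
$$-\|S^\top u\|\le\Phi(S_{I^c})+3\varepsilon\sqrt m,\qquad\Phi(Z)=\max_a\min_{\eta\in U_0}\big[f^\top\eta+h_{T_a}(Z\eta)\big].$$
By Lemma 7, it suffices to bound $\mathbb E\Phi(G)$.

Replacing $U_0$ by $U$ costs $O(1)$. By the minimax theorem in each cell, we obtain a supremum over $u\in\bigcup_a\mathrm{conv}\,T_a$ of a minimum over $U$. Then (2) gives
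$$\mathbb E\Phi(G)\le C+w(T)-\mathbb E\inf_uh_U(f+\|u\|g').$$
These vectors $u$ satisfy $\|u_0\|^2+\|u\|^2\ge1-C\varepsilon$. With probability at least $1-\varepsilon$, we have $\|g'\|_\infty\le1/\varepsilon$, $\|g'\|\ge(1-\varepsilon)\sqrt m$ and $|f^\top g'|\le\varepsilon m$. Each vector $f+\|u\|g'$ then has norm at least $(1-C\varepsilon)\sqrt m$, and its direction lies in $U$. Since $h_U\ge0$ in any case, $\mathbb E\Phi(G)\le w(T)-(1-C\varepsilon)\sqrt m$. ∎

**Proof of (b).** Intersect $\mathcal Z$ with $\{\|z\|_\infty\le1/\varepsilon\}$; its measure remains at least $1/3$. It suffices to treat a $1/(dm)$-net $U_0$ of the admissible vectors.

Fix $I$ with $|I|\le k$ and condition on $S_I$. Let $P$ be the projector onto the row space of $S_I$. For $u\in T$, normalize $u_{I^c}$ by $\max(\|u_{I^c}\|,\varepsilon)$, and then zero the coordinates of magnitude above $\delta$. The removed part has $\ell_1$ norm at most $1/\delta$. The resulting set $T_I$ therefore has width at most $(w(T)+1)/\varepsilon+\mathbb E\|g\|_\infty/\delta\le\varepsilon^{-3}\sqrt m$. Define
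$$H(\theta)=\inf_{z\in\mathcal Z}h_{T_I}(z-\theta),\qquad\Phi(S)=\max_{\eta\in U_0}\big[H(S\eta)-\sqrt m\|\eta-P\eta\|\big].$$
The function $H$ is $(-T_I)$-Lipschitz and depends only on the coordinates outside $I$. It is nonpositive on $\mathcal Z$, so $\mathbb EH(g)\le C$.

Write $H(G\eta)=\sup_\theta\inf_{\|u\|=1}[H(\theta)+u^\top(G\eta-\theta)]$. Then (2) gives
$$\mathbb E\Phi(G)\le1+\mathbb EH(g)+\mathbb E\max_{\eta\in U_0}\big[g'^\top\eta-\sqrt m\|\eta-P\eta\|\big]\le C+\sqrt k .$$
By Lemma 7 and a union bound, $\Phi(S)\le C\varepsilon\sqrt m$ simultaneously for all $I$.

Given $\eta\in U_0$, choose $I=\{i:|(S\eta)_i|>\varepsilon\delta\sqrt m\}$. The bounds on $\|S_I\|_{\rm op}$ force $|I|\le k$. We obtain $z\in\mathcal Z$ with $h_{T_I}(z-S\eta)\le\sqrt m(\|\eta-P\eta\|+C\varepsilon)$. Outside $I$, the coordinates of $z-S\eta$ are at most $2\varepsilon\delta\sqrt m$ in magnitude, so restoring the zeroed coordinates costs at most $2\varepsilon\sqrt m$. On $I$, we have $\|(z-S\eta)_I\|\le\sqrt m(\|P\eta\|+C\varepsilon)$. Hence, for all $u\in T$,
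$$u^\top(z-S\eta)\le\sqrt m\,\big(\|u_I\|\|P\eta\|+\|u_{I^c}\|\|\eta-P\eta\|+C\varepsilon\big)\le(1+C\varepsilon)\sqrt m .\qquad∎$$

### A.3 Fast projections

We show that Lemma 7 holds for $S=Q^\top MQ'$ *without any $\ell_\infty$ condition*, when $w(T)\le\sqrt m/\varepsilon$, with failure probability at most $m^{-2}$. Both proofs of Section A.2 then apply with $I=\emptyset$, $f=0$ and $T'=T_I=T$. The net approximation in (b) is controlled by the bound on $\|M\|_{\rm op}$ below, using a net of precision $1/D$. By completing $Q$ with further columns, we may assume that $d\ge m$. We only use $D\ge\varepsilon^{-40}\max(d,m)$ and $\log D\le C/\varepsilon$.

**Spreading.** We use restricted isometry as an uncertainty principle, as in [19]. By [12, Theorem 12.31], if $N\ge Cl\log^4D$, then with probability at least $1-D^{-\log^3D}$, $N$ independent uniform Hadamard columns $c_j$ satisfy $\sum_j(c_j^\top x)^2\le2(N/D)\|x\|^2$ for all $l$-sparse $x$. Among $2d$ draws, at least $d$ are distinct, except with probability $(4d/D)^d$. Keeping the first $d$ distinct ones, we may assume that
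$$\|(Qu)_I\|\le2\sqrt{d/D}\,\|u\|\qquad\text{for all }u\text{ and all }|I|\le2\varepsilon^5d .$$

For $\|u\|\le1$, write $Qu=u^\flat+u^\sharp$, where $u^\flat$ now clips each coordinate at $\alpha=\varepsilon^{-3}/\sqrt D$. The last display shows that $u^\sharp$ has at most $\varepsilon^5d$ nonzero coordinates. Applied to the union of two supports, it also shows that $u\mapsto u^\sharp$ is $2\sqrt{d/D}$-Lipschitz. The same statements hold for $Q'\eta=\eta^\flat+\eta^\sharp$, with $m$ in place of $d$. We condition on $Q$ and $Q'$.

**Removing the large coordinates.** For $Z=M$, and for $Z$ standard Gaussian, we claim that with probability $1-o(m^{-2})$,
$$\sup_{u\in T,\ \|\eta\|\le1}\big|u^\top Q^\top ZQ'\eta-(u^\flat)^\top Z\eta^\flat\big|\le C\varepsilon\sqrt m. \tag{15}$$

By Chernoff's bound, we may assume that each row and column of $M$ has at most $2\varepsilon^{-36}$ nonzero entries. Their squared norms are then at most $2D$, and $\|M\|_{\rm op}\le2\varepsilon^{-18}\sqrt D$. A Gaussian matrix satisfies the latter bound too. We condition on the support of $M$, so that only its signs are random. Nets of precision $1/D$ cost $O(1)$. There are three terms to bound.

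- We have $|(u^\sharp)^\top Z\eta^\sharp|\le4\sqrt{dm}\,\|Z\|_{\rm op}/D\le8\varepsilon^2\sqrt m$.
- For fixed $\eta$, the vector $Z\eta^\flat$ has independent $C\varepsilon^{-3}$-sub-Gaussian coordinates. The vectors $u^\sharp$ form a set of radius at most $2\varepsilon^{20}$ and, by Sudakov–Fernique, of width at most $2\varepsilon^{20}w(T)$. Apply (3) with $s=\sqrt m/\varepsilon$, and a union bound over $e^{Cm/\varepsilon}$ values of $\eta$. This gives $|(u^\sharp)^\top Z\eta^\flat|\le C\varepsilon^{16}\sqrt m$.
- For fixed $u$ and $\eta$, the variable $(u^\flat)^\top Z\eta^\sharp$ is $C\varepsilon^{-3}\sqrt{m/D}$-sub-Gaussian. Nets of both unit balls give at most $\exp(C\varepsilon^{39}D)$ pairs. A deviation of $\varepsilon^{19}\sqrt D$ times this sub-Gaussian norm gives the uniform bound $C\varepsilon^{16}\sqrt m$.

This proves (15).

**Comparison.** Every $T$-Lipschitz function satisfies $H(\theta)=\inf_{\theta'}[H(\theta')+h_T(\theta-\theta')]$. On $\mathbb R^D$, define
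$$H^\flat(x)=\inf_{\theta'}\sup_{u\in T}\big[H(\theta')+(u^\flat)^\top x-u^\top\theta'\big].$$
Let $\Phi^\flat$ be obtained from $\Phi$ by using $H_{ab}^\flat$ and $\eta_{ab}^\flat$. By (15), $|\Phi(Q^\top ZQ')-\Phi^\flat(Z)|\le C\varepsilon\sqrt m$ for both choices of $Z$.

The set of vectors $u^\flat$ has width at most $w(T)$. With $\delta=\alpha$, we have $\Lambda\alpha(1+\delta\sqrt m)\le2\varepsilon^{15}$. Lemma 7 therefore gives
$$\Phi(S)\le\mathbb E\Phi^\flat(G)+C\varepsilon\sqrt m .$$
Finally, $Q^\top GQ'$ is a standard Gaussian $d\times m$ matrix. The variables $\Phi^\flat(G)$ and $\Phi(Q^\top GQ')$ have variance at most one, so by (15) their means differ by at most $C\varepsilon\sqrt m$. ∎
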